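# The Price of Anonymity in Query-Limited Community Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner holds a snapshot of a two-community stochastic block model in which each edge was kept with probability $s$. The snapshot is too sparse for exact recovery, so the learner also queries a noisy neighborhood oracle for the full graph. If the snapshot and the oracle use the same vertex names, the optimal budget is $n^{t+o(1)}$ for an explicit $t\in(0,1]$. We study the case in which the correspondence is unknown. We prove that $n^{(1+t)/2+o(1)}$ queries always suffice, and that the optimal exponent tends to $(1+t)/2$ as $s\to0$ with the law of the snapshot fixed. In this limit, anonymity raises the budget to the geometric mean of $n^t$ and $n$. The lower bound is unconditional and holds far beyond the birthday scale $\sqrt n$. It follows from a theorem that a sparse snapshot barely helps an adaptive learner to find cycles. We also show that anonymity leaves the exponent unchanged when $s$ exceeds Otter's constant $0.3383\ldots$, and forces it to be at least $1/2$ below that constant.

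**Keywords.** Stochastic block model, Adaptive querying, Graph matching, Query complexity

## 1 Introduction

In the two-community stochastic block model (SBM) with edge probabilities $\alpha\log n/n$ and $\beta\log n/n$, the threshold for exact recovery is $(\sqrt\alpha-\sqrt\beta)^2=2$ [1]. Below it, a second correlated observation can restore exact recovery [13, 21]. Basu, Mukherjee, Oettershagen and Thejaswi [3] let the learner choose this second observation. Their learner finds the uncertain vertices of a subsampled graph and queries a noisy neighborhood oracle at those vertices. In their example $n^{0.78}$ targeted queries succeed, while any $o(n)$ uniform queries fail.

Targeting assumes that the learner can name the vertex it wants. In the correlated SBMs of [13, 21], however, the vertex correspondence is unknown, as it is between an anonymized data release and a live network. The learner then knows which vertices are uncertain, but must find them by crawling, with the snapshot as its only map. Matching the two graphs in full would remove the sublinear saving.

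How much of the saving survives anonymity? The answer depends on whether a learner that knows the entire snapshot, and has unlimited computation, can use it to navigate.

**Our contributions are the following.** They are collected in Theorem 1 and Table 1. Complete proofs are in the appendices.

**(i) The price of anonymity.** Let $n^{t+o(1)}$ be the optimal budget when names are known. Without names, $n^{(1+t)/2+o(1)}$ queries suffice. For every snapshot law and every $\varepsilon>0$, at least $n^{(1+t)/2-\varepsilon}$ are necessary once the retention probability $s$ is a small enough constant.

**(ii) A lower bound beyond the birthday scale.** A learner without a snapshot closes about $k^2/n$ cycles with $k$ queries. We prove that a snapshot with small $s$ improves this by at most a factor $n^{\delta}$, for all budgets up to $n^{1-\delta}$ (Theorem 6). This is the main technical result.

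**(iii) Where anonymity becomes free.** Let $s_O=0.3383\ldots$ be Otter's constant. The exponent equals $t$ for $s>s_O$ and is at least $1/2$ for $s<s_O$. It therefore jumps at $s_O$ whenever $t<1/2$.

*Table 1: Budgets for exact recovery.*

| Snapshot | Acquisition | Budget | Ref./Result |
|---|---|---|---|
| Named | Uniform | $o(n)$ fails | [3] |
| Named, one example | Adaptive | $n^{0.78}$ suffices | [3] |
| Named | Adaptive | exponent $t$ | Prop. 3 |
| Anonymous, $s\to0$ | Adaptive | exponent tends to $(1+t)/2$ | Thm. 1(a) |
| Anonymous, $s>s_O$ | Adaptive | exponent $t$ | Thm. 1(b) |
| Anonymous, $s<s_O$ | Adaptive | exponent in $[\max(t,\frac12),\frac{1+t}2]$ | Thm. 1(c) |

**Technical challenges.** Birthday arguments such as [14] stop once the learner sees a cycle. Our learner sees polynomially many cycles, and they do reveal its location. The second moment method also fails, because $r$ cycles can be wired in about $r^r$ ways and Cauchy–Schwarz lets the learner exploit all wirings at once. We instead work in $L^1$, one wiring at a time. For a fixed wiring, the snapshot enters only through a space of small dimension. Auerbach's lemma then reduces the problem to learners that ignore the snapshot.

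**Related Work.** Gadde et al. [11] showed that sublinearly many label queries can give exact recovery below the threshold. Our named baseline uses the screening of [3], with the margin chosen as in erasure decoding [10].

Otter's constant [20] governs tree counting [18], tree correlation testing [12, 17], low-degree bounds [9], and efficient matching algorithms [5, 7]. Community structure can lower that threshold when both graphs are fully observed [6]. Theorem 7 shows that it cannot do so below the birthday scale. Huang and Yang [15] study the sample complexity of correlation detection. None of these works bounds the number of adaptive neighborhood queries from below.

Our upper bounds adapt known ideas. The tree test follows Ganassali, Massoulié and Semerjian [12]. The identification method for general $s$ combines large neighborhoods [19] with $k$-core alignment [8]. The lower bounds use a theorem of Bourgain [4, 16] and an argument of Schramm and Steif [22].

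## 2 Preliminaries

The labels $\sigma\in\{\pm1\}^n$ are independent and uniform, as in [13]. Given $\sigma$, the graph $G$ has independent edges, with probability $p=\alpha\log n/n$ inside communities and $q=\beta\log n/n$ across. The *snapshot* $H$ keeps each edge of $G$ with probability $s$. Put $a=s\alpha$ and $b=s\beta$. All parameters are known constants, and we assume throughout that

$$a>b>0,\qquad 2s<(\sqrt a-\sqrt b)^2<2<a+b. \tag{1}$$

Thus $G$ is above the exact-recovery threshold, while $H$ is below it but connected. The goal is to output $\pm\sigma$ with high probability (w.h.p.). Computation is unrestricted.

**Model 1 (Named snapshot [3]).** The learner sees $H$ and makes $k$ adaptive queries. A query at $v$ returns each $G$-neighbor of $v$ independently with probability $w\in(0,1]$.

**Model 2 (Anonymous snapshot).** The oracle instead answers for the *live graph* $\Gamma_{uv}=G_{\pi(u)\pi(v)}$, where $\pi$ is an unknown uniform permutation.

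Let $\kappa_{\rm named}$ and $\kappa_{\rm anon}$ be the infima of the $\kappa$ for which $n^\kappa$ queries suffice. Repeating each query $O(\log n)$ times removes the noise w.h.p., so we take $w=1$ and never repeat a query. A vertex is *seen* once it has been queried or returned. In lower bounds we fix the learner's coins.

For $\theta\in[0,1]$, put

$$y_\theta=\tfrac12a^{1-\theta}b^\theta,\qquad I(\theta)=\tfrac{a+b}2-y_\theta-y_{1-\theta}+\theta(y_{1-\theta}-y_\theta)\log\tfrac ab .$$

By Stirling's formula, $n^{-I(\theta)+o(1)}$ is the probability that a vertex has $\lfloor y_\theta\log n\rfloor$ snapshot neighbors in its own community and $\lfloor y_{1-\theta}\log n\rfloor$ in the other. The function $I$ is strictly increasing, with $I(0)=0$ and $I(\frac12)<1$. Define

$$\theta^*=\max\{\theta\le1:I(\theta)\le1\},\qquad t=1-I(1-\theta^*)\in(0,1].$$

The exponent $t$ depends only on $(a,b)$.

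**Theorem 1.** *Under (1), $\kappa_{\rm named}=t$ and $t\le\kappa_{\rm anon}\le(1+t)/2$. Moreover:*

*(a) For fixed $(a,b)$, $\ \lim_{s\to0}\kappa_{\rm anon}=(1+t)/2$.*

*(b) If $s>s_O$, then $\kappa_{\rm anon}=t$.*

*(c) If $s<s_O$, then $\kappa_{\rm anon}\ge1/2$.*

## 3 Community Recovery with a Named Snapshot

We first find a set of vertices that no successful learner can ignore. For $\frac12<\theta<\theta^*$, let $\mathcal S$ consist of the vertices with exactly $j_1=\lfloor y_{1-\theta}\log n\rfloor$ snapshot neighbors in their own community and $j_2=\lfloor y_\theta\log n\rfloor$ in the other. Then $\mathbb E|\mathcal S|=n^{1-I(1-\theta)+o(1)}$.

**Lemma 2.** *In either model, suppose a learner makes $o(n/\log n)$ queries and sees $o(\mathbb E|\mathcal S|)$ vertices of $\mathcal S$ in expectation. Then it succeeds with probability $o(1)$.*

**Proposition 3.** $\kappa_{\rm named}=t$.

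*Proof sketch.* A few vertices look like members of $\mathcal S$ but have the opposite label. A learner that misses $\mathcal S$ misses them too. Conversely, it suffices to query every vertex whose margin in the snapshot is small.

## 4 Community Recovery with an Anonymous Snapshot

### 4.1 Restoring Names

To *identify* a live vertex $v$ is to output $\pi(v)$. Both procedures below are, w.h.p., correct for all $v$ simultaneously.

**Proposition 4.** *Fix $\mu\in(0,1)$. After $n^{(1+\mu)/2+o(1)}$ initial queries, any vertex can be identified with $n^{(1-\mu)/2+o(1)}$ further queries.*

**Proposition 5.** *If $s>s_O$, any vertex can be identified with $n^{o(1)}$ queries.*

*Proof sketch.* For Proposition 4, grow balls around $n^\mu$ vertices until many disjoint paths join them. Every embedding of this path system into $H$ places the centers correctly. For Proposition 5, compare the local trees of the two graphs.

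### 4.2 Why Does a Sparse Snapshot Fail as a Map?

We allow a stronger learner. Split $[n]$ into two known classes and a known set of $m\ge1$ *seeds*. Let $\mathfrak S$ be the group of permutations that preserve the classes and fix every seed. The graph $G$ has independent edges with probabilities $0<p_e=O(\log n/n)$, and $H$ keeps the edge $e$ with probability $s_e>0$. Both $p_e$ and $s_e$ are $\mathfrak S$-invariant, and $\pi$ is uniform in $\mathfrak S$.

Seeds count as seen from the start. A *collision* is a newly found edge from the queried vertex to a vertex that was already seen.

**Theorem 6.** *For every $\delta\in(0,1)$ there is $s_0>0$ with the following property. Suppose that all $s_e\le s_0$, that $k\le n^{1-\delta}$, and that $k^2\le mn^{1-\delta}$. Then, for large $n$, any learner that sees $H$ and makes $k$ queries finds at least $m/2$ collisions with probability at most $n^{-\delta^2m/20}$.*

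*Proof sketch.* Expand the success probability in signed subgraph counts. Subgraphs with few cycles are handled in $L^2$. A fixed wiring with $r$ excess edges is found with probability at most about $(k^2/(r^2n))^r$. Knowing $H$ costs only a small power of this bound, so the sum over the $r^r$ wirings is small when $r$ exceeds $k^2/n$ by a power of $n$.

Placing the seeds in $\mathcal S$ gives Theorem 1(a).

### 4.3 Below Otter's Constant

**Theorem 7.** *In Model 2, let $s<s_O$ and $k=o(\sqrt n/\log n)$. Let $\tau$ be the transcript of any learner, even one that is given $\sigma$. Replacing $\Gamma$ by an independent Erdős–Rényi graph of density $(p+q)/2$ changes the law of $(\sigma,H,\tau)$ by $o(1)$ in total variation.*

*Proof sketch.* The Fourier weight of the learner lies mostly on forests, whose total contribution converges below $s_O$. The community signal travels along paths, and each such path costs a factor $k\log n/\sqrt n$.

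## 5 Conclusion

Whenever a polynomially sublinear budget suffices with names, one also suffices without them. The exponent is unchanged above Otter's constant, and it moves halfway from $t$ to $1$ as $s\to0$.

**Scope and Limitations.** For a fixed $s<s_O$ our bounds do not coincide in general. They meet in the limit $s\to0$. The case $s=s_O$ is also open. The algorithms are not claimed to run in polynomial time. Our labels are independent, whereas those of [3] are exactly balanced.

**Future Work.** We conjecture that $\kappa_{\rm anon}=(1+t)/2$ for every $s<s_O$.

**Societal Impact.** The results describe how subsampling and query limits together protect an anonymized release in an idealized model. They are not a privacy guarantee for real networks.

## Appendix A: Omitted proofs from Section 3

The letter $A$ denotes constants that may change from line to line. We freely discard the event $|\sum_x\sigma_x|>n^{0.6}$, which has probability $n^{-\omega(1)}$. The *margin* of $x$ is $Z_x=\sigma_x\sum_{y\sim_Hx}\sigma_y$.

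**Proof of Lemma 2.** Define $\mathcal S'$ like $\mathcal S$, with $j_1$ and $j_2$ exchanged. Then $\mathbb E|\mathcal S'|=n^{1-I(\theta)+o(1)}\to\infty$. Given $\sigma$, the events $x\in\mathcal S'$ and $x'\in\mathcal S'$ share one pair, and its presence changes their probabilities by bounded factors. Chebyshev's inequality therefore gives $|\mathcal S'|\sim\mathbb E|\mathcal S'|$ w.h.p.

Flipping the label of $x\in\mathcal S$ moves $x$ to $\mathcal S'$. It multiplies the probability of $(\sigma,H)$ by $(1+o(1))\varrho$, where $\varrho=(b/a)^{j_1-j_2}\to0$. If $x$ is unseen, it multiplies $\mathbb P(\tau\mid\sigma,H,\pi)$ by $1+O(kp)=1+o(1)$. Hence

$$\mathbb E|\mathcal S'|\sim\varrho\,\mathbb E|\mathcal S|\sim\varrho\,\mathbb E\#\{\text{unseen }x\in\mathcal S\}\sim\mathbb E\#\{\text{unseen }x\in\mathcal S'\}.$$

So w.h.p. some $x\in\mathcal S'$ is unseen. Flipping it shows that $\sigma$ has posterior probability $O(\varrho)$ given $(H,\pi,\tau)$. Any estimator thus succeeds with probability $O(\varrho)+o(1)$. ∎

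**Proof of Proposition 3.** A learner sees $O(k\log n)$ vertices in expectation. Lemma 2 with $\theta\uparrow\theta^*$ gives $\kappa_{\rm named}\ge t$.

If $t=1$, query every vertex and apply [2]. Otherwise fix $\theta\in(\theta^*,1)$. Let $H_1$ keep each edge of $H$ with probability $1/\log\log n$. Its mean degree diverges, so by [2] it yields a labeling $\hat\sigma$ that, up to sign, has $o(n)$ errors w.h.p. Given $(\sigma,H_1)$, the other edges of $G$ are independent. Chernoff bounds for these edges and for the degrees of $H_1$ show that w.h.p. every vertex has $o(\log n)$ mislabeled $G$-neighbors.

Put $z=y_{1-\theta}-y_\theta$. Label $x$ by the sign of $\sum_{y\sim_Hx}\hat\sigma_y$ if this sum exceeds $z\log n$ in absolute value. Otherwise query $x$ and use the sign of $\sum_{y\sim_Gx}\hat\sigma_y$. Chernoff bounds give

$$\mathbb P\big(Z_x\le(-z+o(1))\log n\big)\le n^{-I(\theta)+o(1)},\qquad \mathbb P\big(Z_x\le(z+o(1))\log n\big)\le n^{-I(1-\theta)+o(1)}.$$

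Since $I(\theta)>1$, w.h.p. all unqueried vertices are correct, and at most $n^{1-I(1-\theta)+o(1)}$ vertices are queried. The same bound in $G$, where $(\sqrt\alpha-\sqrt\beta)^2>2$, shows that w.h.p. all $G$-margins are $\Omega(\log n)$. So the queried vertices are also correct. Let $\theta\downarrow\theta^*$. ∎

## Appendix B: Omitted proofs from Section 4

### B.1 Identification

Since $a+b>2$, there is an integer $D=\Theta(\log n)$ such that w.h.p. all $H$-degrees are at least $2D$ and all $G$-degrees are at most $A\log n$. Failure events in this subsection are intersected with this event. For the analysis we take $\pi$ to be the identity.

**Lemma 8.** *Fix a set $B$ and a depth $\ell$ with $|B|D^\ell\le n^{1-\Omega(1)}$. With failure probability $n^{-\omega(1)}$, one can find disjoint complete $D$-ary trees of depth $\ell$ in $H$, rooted at the vertices of $B$, without exposing any pair of leaves.*

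*Proof.* Condition on $\sigma$ and regard $B$ as seen. At each non-leaf in turn, expose all pairs and take $D$ unseen neighbors as children. At most $n^{1-\Omega(1)}$ vertices are ever seen. Failure at $x$ requires $D$ edges at $x$ that were exposed when both ends were already seen. This has probability at most $(n^{1-\Omega(1)}p)^D=n^{-\omega(1)}$. ∎

Taking $|B|=2$ and $D^\ell=n^{2/3+o(1)}$, and then exposing the pairs of leaves, shows that $H$ has diameter at most $\log n$ w.h.p.

**Proof of Proposition 4.** Let $m\sim n^\mu$ be a multiple of $D+1$. Let $\ell$ be least with $D^{2\ell-2}\ge n\log^4n/m$, and put $L=2\ell+1=O(\log n/\log\log n)$. Fix a set $B$ of size $m$. A *frame* on $B$ is obtained from a simple $D$-regular graph on $B$ by subdividing each edge into a path of length $L$. We prove two claims, each with failure probability $n^{-\omega(1)}$.

*Claim 1: $H$ contains a frame on $B$.* Apply Lemma 8 and split $B$ into $D+1$ equal parts. Assign the $D$ branches of each tree to the $D$ other parts. For vertices in different parts, the leaves of their mutually assigned branches are joined with probability at least $\log^4n/m$, independently. Between two parts this gives a random bipartite graph of mean degree $\Omega(\log^3n)$. By Hall's theorem it has a perfect matching, with the required probability. These matchings form a frame.

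*Claim 2: every injective homomorphism $\varphi$ from a frame in $G$ on $B$ into $G$ fixes $B$ pointwise.* Suppose $\varphi$ moves $j\ge1$ vertices of $B$. At least $j(D-1)/2$ paths $P$ of the frame have a different set of endpoints from $\varphi(P)$. Each graph $X_P=P\cup\varphi(P)$ shares an edge with at most $2L$ others. So $N=\lceil jD/(5L)\rceil$ of them are edge-disjoint.

Fix the $g\in\{3,4\}$ endpoints of one $X_P$. Suppose the two paths meet in $i$ disjoint subpaths, so that $g+i\ge4$. There are at most $(2(L+1)^3)^i$ intersection patterns, and $X_P$ has $|E(X_P)|+2-i-g$ further vertices. Thus the sum of $p^{|E(X_P)|}$ over all possibilities is at most $AL^3(np)^{2L}/n^2=n^{o(1)}/m^2$. Since $D/L\to\infty$, the claim fails with probability at most

$$\sum_{j\ge1}n^{2j}\binom{jm}{N}\Big(\frac{n^{o(1)}}{m^2}\Big)^N=n^{-\omega(1)}.$$

Now fix $m-1$ live vertices and query their balls of radius $\ell$. Each ball costs $n^{(1-\mu)/2+o(1)}$ queries. To identify $v$, add it to this set and query its ball; if it is already present, add any other vertex. This reveals every frame on the resulting set. Find one that embeds in $H$ and output the image of $v$. A union bound over $v$ finishes the proof. ∎

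For Proposition 5, put $d=n(p+q)/2$. Let $\mathsf t$ be a Poisson$(d)$ Galton–Watson tree, and let $\mathsf t'$ be the root component after each edge is kept with probability $s$. Let $\mathbb Q_1$ be their joint law as unlabeled rooted trees, and $\mathbb Q_0$ the product of the marginals.

**Lemma 9.** *If $s>s_O$, there is a test $\psi(\mathsf t,\mathsf t')\in\{0,1\}$ of depth $O(\log\log d)$ with $\mathbb Q_0(\psi=1)\le d^{-3}$ and $\mathbb Q_1(\psi=0)=O(1/d)$.*

*Proof.* We follow the Gaussian approximation and amplification of [12]. For each finite rooted tree $T$, define statistics of a Galton–Watson tree with mean offspring $\nu$ by

$$g_T=\prod_ih_{m_i}(X_{T_i}),\qquad X_T(\mathsf t)=\nu^{-1/2}\Big(\sum_ug_T(\mathsf t_u)-\nu\,\mathbb Eg_T\Big).$$

Here the root of $T$ has $m_i$ child subtrees of type $T_i$, the $h_m$ are the orthonormal Hermite polynomials, and $u$ ranges over the children of the root of $\mathsf t$.

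Under $\mathbb Q_1$, the pairs $(X_T(\mathsf t),X_T(\mathsf t'))$ converge in joint moments to independent pairs of standard Gaussians with correlation $s^{|V(T)|/2}$. This follows by induction on depth. The hypothesis makes the $g_T$ asymptotically orthonormal, with bounded moments and $\mathbb E\,g_T(\mathsf t)g_{T'}(\mathsf t')\to s^{(|V(T)|-1)/2}\mathbf 1_{T=T'}$. The $X_T$ are compound Poisson sums, so they have the stated covariances, and their higher cumulants are $O(d^{-1/2})$.

There are $N_K=s_O^{-K+o(K)}$ rooted trees on $K$ vertices [20]. The sum of $X_T(\mathsf t)X_T(\mathsf t')$ over them has limiting mean $0$ under $\mathbb Q_0$ and $N_Ks^{K/2}$ under $\mathbb Q_1$. Its limiting variance is at most $2N_K$ under both. Since $N_Ks^K\to\infty$, some test of constant depth has arbitrarily small constant errors.

Now suppose $\mathbb Q_0(\psi=1)\le\varepsilon\le\frac14$ and $\mathbb Q_1(\psi=0)\le\frac14$. Center $\psi$ in each argument under $\mathbb Q_0$ to obtain $\bar\psi$. Then $|\bar\psi|\le2$, $\mathbb E_{\mathbb Q_0}\bar\psi^2\le\varepsilon$ and $\mathbb E_{\mathbb Q_1}\bar\psi\ge\frac12$. The next test accepts if $V=\sum_{u,y}\bar\psi(\mathsf t_u,\mathsf t'_y)\ge sd/4$.

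Under $\mathbb Q_0$, a term of $\mathbb EV^4$ vanishes unless each index is repeated. Terms with two distinct indices on each side are at most $\varepsilon^2$, by Cauchy–Schwarz, and the others are at most $4\varepsilon$. So $\mathbb EV^4\le A(d^4\varepsilon^2+d^3\varepsilon)$.

Under $\mathbb Q_1$, the terms with $u=y$ have total mean at least $sd/2$ and variance at most $4d$. The remaining sum has second moment at most $2d^2\varepsilon$.

The new errors are therefore at most $A\varepsilon(\varepsilon+1/d)$ and $A(\varepsilon+1/d)$ respectively. Iterate $O(\log\log d)$ times. ∎

**Proof of Proposition 5.** Let $h$ be the depth of $\psi$. For a neighbor $u$ of $v$, let $\mathsf t_{v\to u}$ be the depth-$h$ tree of non-backtracking $G$-walks from $u$ whose first step avoids $v$. Define $\mathsf t'_{x\to y}$ likewise in $H$. Match $v$ to $x$ if there are $D$ pairs $(u,y)$, with distinct $u$'s and distinct $y$'s, such that $\psi(\mathsf t_{v\to u},\mathsf t'_{x\to y})=1$. This takes $(A\log n)^{h+1}=n^{o(1)}$ queries.

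Explore $G$ breadth-first from $\{v,x\}$ to depth $h+1$. Four collisions occur with probability at most $n^{-4+o(1)}$. Otherwise all but six of the trees at each root agree with branches of the search forest.

At each step, the law of the numbers of children through $H$ and through $G\setminus H$ is within a factor $1+n^{-1/4}$ of the Poisson law, for values up to $A\log n$. So each forest has at most twice its Galton–Watson probability.

If $v\ne x$, then $D-6$ passing pairs occur with probability at most $2(d^2\cdot d^{-3})^{D-6}$. If $v=x$, rejection requires $D-6$ shared children to fail, and in the Galton–Watson tree their number is Poisson with mean $O(1)$. Both probabilities are $n^{-\omega(1)}$. Take a union bound over $(v,x)$. ∎

### B.2 Fourier analysis of a fixed strategy

In this subsection $\Gamma$ has independent edges with $p_e=O(\log n/n)$, there are $m\ge0$ seeds, and the $k$-query strategy is fixed. Let $\mathcal E$ be the set of pairs that meet a queried vertex, and let $F=\Gamma\cap\mathcal E$. Put

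$$\chi_U=\prod_{e\in U}\frac{\Gamma_e-p_e}{\sqrt{p_e(1-p_e)}},\qquad \hat g(U)=\mathbb E[g\chi_U],\qquad\nabla_Cg=\sum_{U\supseteq C}\hat g(U)\chi_U .$$

If $g$ is a function of the transcript, then $\hat g(U)=0$ unless $U$ has a vertex cover of size at most $k$. All sums over edge sets are restricted to such $U$. For an integer $r$, write $r_*=\min(r,k)$.

Fix $\varepsilon\in(0,1]$. Form $F^*$ from $F$ by adding each pair of $\mathcal E$ independently with probability $p_e/\varepsilon$, without telling the strategy. Each newly examined pair enters $F^*$ with conditional probability at most $\hat p=O(\log n/n)$. Let $\zeta$ be the number of collisions in $F^*$, where "seen" also refers to $F^*$. The other edges of $F^*$ form a rooted forest in which every seed is a root.

**Lemma 10.** *For a function $g$ of the transcript, an edge set $C$, and an integer $y\ge1$,*

$$\|\nabla_Cg\|_1\le2^{|C|}\,\mathbb E\big[|g|\mathbf 1_{C\subseteq F^*}\big],\qquad\|\nabla_Cg\|_2^2\le(1+\varepsilon)^{|C|}\,\mathbb E\big[g^2\mathbf 1_{C\subseteq F^*}\big], \tag{2}$$

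$$\mathbb P(\zeta\ge y)\le\Big(\frac{Ak(k+m+y)\log^2n}{ny}\Big)^y. \tag{3}$$

*Proof.* We have $\nabla_Cg=\chi_C\,\mathbb E_C[g\chi_C]$, where $\mathbb E_C$ averages the coordinates in $C$. The indicator of a transcript that does not examine all of $C$ contributes zero. So we may replace $g$ by $g\mathbf 1_{C\subseteq\mathcal E}$.

The first bound follows from $|\chi_e|\,\mathbb E|\chi_e|=2|\Gamma_e-p_e|$. For the second, put $\omega_e=1+\varepsilon$ on edges and $\omega_e=(1+\varepsilon)p_e/\varepsilon$ on non-edges. Then $\mathbb E[\chi_e^2/\omega_e]\le1$, so Cauchy–Schwarz gives $\mathbb E_C[g\chi_C]^2\le\mathbb E_C[g^2\prod_{e\in C}\omega_e]$.

For (3), a Chernoff bound gives $|F^*|\le A(k+y)\log n$ except with probability $n^{-y}$. In that case at most $N=Ak(k+m+y)\log n$ trials can produce a collision. At least $y$ of them succeed with probability at most $\binom Ny\hat p^y$. ∎

A *core* is an edge set in which every non-seed vertex has degree at least two and no component is a seedless cycle. Unions of cores are cores, so every $U$ contains a largest one, $\operatorname{core}(U)$. The *excess* $r(U)$ is the number of edges of this core minus its number of non-seed vertices. Every subgraph of $F^*$ has excess at most $\zeta$.

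Suppressing the non-seed vertices of degree two splits a core of excess $r$ into at most $3r$ *threads*. Each subcore is a union of threads, so there are at most $8^r$ subcores.

**Lemma 11.**

*(a) There are at most $A^{u+m}r_*^r$ orbits under $\mathfrak S$ of edge sets with $u$ edges and excess $r$, where $A$ is absolute.*

*(b) Let $m=0$ and $y<s_O$. Then $\sum2^{\operatorname{comp}(U)}y^{|U|}\le A_y^{r+1}r_*^r$, where the sum is over isomorphism types of excess $r$ and $\operatorname{comp}$ counts components.*

*Proof.* One can delete $r$ edges so that each component is a tree with at most one seed or a seedless unicyclic graph. When $m=0$, this preserves the number of components.

With $v=2u+m$, the deleted edges can be restored in at most $\binom{v^2}r$ ways. If $r>k$, choosing the vertex cover first gives at most $\binom{kv}r\sum_{i\le k}\binom vi$ ways. For any $\gamma>0$ we have $(v/r)^r\le\gamma^{-r}e^{\gamma v}$. So there are at most $(A_\gamma r_*)^re^{2\gamma v}$ ways in either case.

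For (a), encode the remaining components by their depth-first traversals, listing the seeds in order. This takes $O(u+m)$ bits.

For (b), there are $O(j^2s_O^{-j})$ trees and connected unicyclic graphs $K$ with $j$ edges [20]. Hence $\prod_K(1-2z^{|K|})^{-1}$ converges for $z<s_O<\frac12$. Take $z=ye^{4\gamma}$ with $\gamma$ small. ∎

### B.3 Proof of Theorem 6

Take $\varepsilon=1$. In this subsection the constants $A$ depend only on $\delta$. The constant in $\hat p$ affects only factors $n^{o(1)}$. We first bound the probability of finding one prescribed wiring.

**Lemma 12.** *Under the hypotheses of Theorem 6, let $C$ be a core of excess $r\ge\delta m/4$. For any fixed strategy, $F^*$ contains an $\mathfrak S$-copy of $C$ with probability at most $A^{|C|}(n^{-\delta/2}/r_*)^r$.*

*Proof.* Call a vertex of $C$ an *anchor* if it is a seed or has degree above $\log^2n$. There are $h\le6r/\log^2n$ non-seed anchors. Fix their images, in at most $n^h\le e^r$ ways, and regard these images as seen from the start.

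Next fix which edges of the copy are collisions, and the directions of the others, in at most $3^{|C|}$ ways. The other edges form a forest, whose roots are the anchors and $c$ further vertices. The number of collisions in the copy is then $r'=r+h+c$.

Let $n_z$ be the number of children of $z$ in this forest. Every non-root leaf is an end of a collision, so $\sum_{z:n_z\ge2}n_z\le4r'$. We discard the event $|F^*|>(k+r')\log^2n$, which has probability at most $n^{-r'\log n}$.

Now tag vertices at random during the exploration. The image of an anchor is tagged by that anchor. Any other vertex is tagged when first seen:

- with probability $\frac12$, by a uniform one of the $c$ roots;
- with probability $\frac12$, by a uniform child of its parent's tag.

If the chosen option is unavailable, the vertex gets no tag. Given a copy in $F^*$, all its tags are correct with probability at least

$$2^{-|C|}c^{-c}\prod_zn_z^{-n_z}. \tag{4}$$

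Let $X_z$ be the set of vertices tagged $z$. A correctly tagged copy implies two things.

1. For each collision edge $zz'$ of $C$, there is a collision between $X_z$ and $X_{z'}$.
2. The image of each anchor $z$ with $n_z\ge2$ has at least $n_z$ edges to previously unseen vertices.

These requirements use disjoint classes of trials, and the class of a trial is known before its outcome. For each end $z$ of a collision edge, fix a power of two $K_z$ with $|X_z|\le K_z<2|X_z|$. There are $n^{o(r')}$ choices. For each choice, the requirements hold with probability at most

$$\prod_{zz'}\hat pK_zK_{z'}\prod_{\text{anchors},\ n_z\ge2}(en\hat p/n_z)^{n_z}. \tag{5}$$

The sets $X_z$ are disjoint, anchors have $K_z=1$, and the other vertices have degree at most $\log^2n$. So the $2r'$ factors $K_z$ in (5) sum to at most $n^{o(1)}(k+r')$. Apply the AM–GM inequality and divide by (4). The factors $n_z^{n_z}$ cancel at anchors and contribute $n^{o(r')}$ elsewhere. This gives the bound

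$$A^{|C|}c^c\Big(\frac{n^{o(1)}(k+r')^2}{r'^2\,n}\Big)^{r'}.$$

By the hypotheses on $k$ and $r$, the bracket is at most $n^{-\delta+o(1)}/r'_*$. If $c\le3k$, then $c\le3r'_*$, and the lemma follows from $r'\ge r+c$.

Suppose instead that $c>3k$. Non-seed vertices of $C$ outside a vertex cover are pairwise non-adjacent and have degree at least two. So $C$ has at most $r+2k$ non-seed vertices, which gives $r>k$ and $r'\le4r$. The bound is then at most $A^{|C|}n^{c-r'+o(r)}\le A^{|C|}n^{-r+o(r)}$. This suffices because $k\le n^{1-\delta}$. ∎

We use two known facts. Let $\Pi_u$ be the projection onto the span of the $\chi_U$ with $|U|=u$.

**Fact 1** (Bourgain [4]; see Kwapień [16]). For each $1<\nu<\infty$ there is $A_\nu$ such that $\|\Pi_ug\|_\nu\le A_\nu^u\|g\|_\nu$ for all $u$, on every product probability space.

**Fact 2.** If a family $\mathcal G$ lies in an $N$-dimensional subspace of $L^1$, then $\mathbb E\sup_{g\in\mathcal G}|g|\le N\sup_{g\in\mathcal G}\|g\|_1$.

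Fact 2 follows from Auerbach's lemma. It provides a basis of unit vectors $e_i$ whose coordinate functionals have norm one, so that $|g|\le\|g\|_1\sum_i|e_i|$ pointwise.

**Step 1: Expansion.** Let $\mathcal F$ be the family of indicators of finding at least $m/2$ collisions, over all fixed strategies. Put $\mathcal Tf(H)=\mathbb E[f(\Gamma)\mid H]$. This operator is an $L^1$ contraction. The learner chooses $f$ after seeing $H$, so we must bound $\mathbb E\sup_{f\in\mathcal F}\mathcal Tf$.

For an orbit $\mathbf U$, let $\phi_{\mathbf U}$ be the sum of the $\chi_U$ over $U\in\mathbf U$, normalized in $L^2$. Define $\phi'_{\mathbf U}$ in the same way for $H$. The correlation of $G_e$ and $H_e$ is at most $\sqrt{s_e}$. Hence

$$\mathcal Tf=\sum_{\mathbf U}\rho_{\mathbf U}\langle f,\phi_{\mathbf U}\rangle\phi'_{\mathbf U},\qquad\rho_{\mathbf U}^2\le s_0^{|U|}.$$

**Step 2: Small excess.** By (3), $\|f\|_2\le n^{-\delta m/4+o(m)}$ for every $f\in\mathcal F$. Apply Cauchy–Schwarz and Lemma 11(a), with $s_0$ small. The orbits of excess below $\delta m/4$ contribute at most

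$$\sup_f\|f\|_2\Big(\sum_{r<\delta m/4}\sum_uA^{u+m}n^rs_0^u\Big)^{1/2}\le n^{-\delta m/8+o(m)}.$$

**Step 3: Isolating one core.** Fix an orbit $\mathbf C$ of cores of excess $r\ge\delta m/4$. Let $P_{\mathbf C}$ be the largest probability, over fixed strategies, that $F^*$ contains a member of $\mathbf C$. For $f\in\mathcal F$, put

$$g=\sum_{U:\operatorname{core}(U)\in\mathbf C}2^{-|U|}\hat f(U)\chi_U .$$

Möbius inversion gives

$$\mathbf 1\{\operatorname{core}(U)=C\}=\sum_{C'\subseteq U}\mu(C,C'),\qquad\mu(C,C')=\sum_{V\subseteq C'}(-1)^{|C'\setminus V|}\mathbf 1\{\operatorname{core}(V)=C\}.$$

An edge of $C'$ outside $\operatorname{core}(C')$ never affects $\operatorname{core}(V)$. So $\mu(C,C')=0$ unless $C'$ is a core containing $C$. In that case $\operatorname{core}(V)$ depends only on which threads of $C'$ lie entirely in $V$. Summing within each thread gives $|\mu(C,C')|\le8^{r(C')}$.

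The multiplier $2^{-|U|}$ acts on $\nabla_{C'}f$ as $2^{-|C'|}$ times a noise operator on the other coordinates, which is an $L^1$ contraction. By (2),

$$\|g\|_1\le\sum_{C\in\mathbf C}\ \sum_{\text{cores }C'\supseteq C}8^{r(C')}\,\mathbb P(C'\subseteq F^*)\le\mathbb E\big[512^\zeta\,\mathbf 1\{F^*\text{ contains a member of }\mathbf C\}\big].$$

Put $\eta=\delta/30$. By (3), $\mathbb P(\zeta\ge y)\le n^{-\delta y/2}$ for $y\ge m$. Hölder's inequality therefore gives $\|g\|_1\le A^mP_{\mathbf C}^{1-\eta}$.

**Step 4: Isolating one degree.** The terms of $\mathcal Tf$ with $u$ edges and core in $\mathbf C$ sum to $2^u\mathcal T\Pi_ug$. Let $1/\nu=1-\eta/2$. Since $\|g\|_2\le1$, Fact 1 and interpolation give

$$\|\mathcal T\Pi_ug\|_1\le A^u\|g\|_\nu\le A^u\|g\|_1^{1-\eta}.$$

We also have $\|\mathcal T\Pi_ug\|_1\le\|\mathcal T\Pi_ug\|_2\le s_0^{u/2}$. The geometric mean of the two bounds, with weights $1-\eta$ and $\eta$, yields

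$$\|2^u\mathcal T\Pi_ug\|_1\le A^m(As_0^{\eta/2})^uP_{\mathbf C}^{1-3\eta}. \tag{6}$$

**Step 5: Letting the strategy depend on $H$.** As $f$ varies, the function in (6) stays in the span of the $\phi'_{\mathbf U}$ with $u$ edges and core in $\mathbf C$. By Lemma 11(a), the dimensions of these spans sum to at most $A^{u+m}r_*^r$ over all $\mathbf C$ of excess $r$. Apply Fact 2 and Lemma 12, noting that $|C|\le u$. The orbits of large excess contribute at most

$$A^m\sum_u(As_0^{\eta/2})^u\sum_{r\ge\delta m/4}\big(r_*^{3\eta}\,n^{-(1-3\eta)\delta/2}\big)^r.$$

Choose $s_0$ so that $As_0^{\eta/2}\le\frac12$. The last bracket is at most $n^{-\delta/3}$, so the total is at most $n^{-\delta^2m/12+o(m)}$. Together with Step 2, this proves the theorem. ∎

### B.4 Proof of Theorem 7

Put $\bar p=(p+q)/2$, $\lambda=(a-b)/(a+b)\in(0,1)$ and $\xi_{xy}=\sigma_x\sigma_y$. The SBM edge probabilities are $p_e=\bar p(1+\lambda\xi_e)$. Let $\mathbb E_0$ average over an Erdős–Rényi graph $\Gamma$ of density $\bar p$. We apply Section B.2 to this measure, with no seeds. Subscripts by sets denote products.

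Call a transcript *clean* if it has no collision and $|F|\le\sqrt n$. By (3) and a Chernoff bound, the Erdős–Rényi transcript is clean w.h.p.

**Step 1: The likelihood ratio.** Define

$$\eta_e=\sqrt{\frac{1-\bar p}{\bar p}}\;\frac{H_e-sp_e}{1-sp_e},\qquad L_\pi=\prod_{e\in\mathcal E}\big(1+\lambda\xi_{\pi e}\mathbf 1_{e\in F}+\chi_e\eta_{\pi e}\big).$$

Given $(\sigma,H,\pi)$, the true likelihood ratio of a pair is its factor in $L_\pi$ times a correction. The correction is $1+O(\bar p)$ for $e\in F$, and $(1-p_{\pi e})/(1-\bar p)$ otherwise. On clean transcripts, the logarithm of the product of the corrections is

$$O\Big(\bar p\big(\sqrt n+k\,|\textstyle\sum_x\sigma_x|+k^2\big)+kn\bar p^2\Big).$$

This is $o(1)$ w.h.p. over $\sigma$. It therefore suffices to prove

$$\mathbb E_{\sigma,H}\big|\mathbb E_0[f\,\mathbb E_\pi L_\pi]-\mathbb E_0f\big|\to0 \tag{7}$$

uniformly over functions $f=f_{\sigma,H}(\tau)\in[0,1]$ supported on clean transcripts. Indeed, every event then has true probability at least its Erdős–Rényi probability minus $o(1)$.

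Put $\Phi(U,M)=\mathbb E_\pi[\eta_{\pi U}\sigma_{\pi M}]$, and let $\partial S$ be the set of odd-degree vertices of $S$. Expanding the product gives

$$\mathbb E_0[f\,\mathbb E_\pi L_\pi]=\sum_U\mathbb E_0\Big[f\chi_U\sum_{S\subseteq F\setminus U}\lambda^{|S|}\Phi(U,\partial S)\Big]. \tag{8}$$

We may sum over all $U$ because $\mathbb E_0[\chi_U\mid\tau]=0$ when $U\not\subseteq\mathcal E$.

**Step 2: Two weighted estimates.** Put $W(U)=(Rr_*)^r(1+\varepsilon)^{-|U|}$, where $r=r(U)$ and $R$ is a large constant. Then $W(U)\le W(\operatorname{core}U)$. Let the $g_i$ be functions of one transcript with $\sum_ig_i^2\le1$. Summing (2) over cores and using (3) gives

$$\sum_i\sum_UW(U)\hat g_i(U)^2\le\mathbb E(8R\zeta_*)^\zeta\le\sum_{y\ge0}\Big(\frac{Ak^2\log^2n}n\Big)^y\le2. \tag{9}$$

We claim also that, for small $\varepsilon,\gamma$ and large $R$,

$$Y=\sum_{U,M}(1+\gamma)^{3|U|}(2\gamma)^{|M|}\frac{\Phi(U,M)^2}{W(U)}\quad\text{satisfies}\quad\mathbb EY=O(1). \tag{10}$$

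The expected sum of $\Phi^2$ over the copies of $(U,M)$ equals $\sum_{(U',M')}\mathbb E[\eta_U\sigma_M\eta_{U'}\sigma_{M'}]$, summed over those copies. A term vanishes unless $U'=U$ and $M'$ agrees with $M$ outside $V(U)$. Put $v=|V(U)|$ and $j=|M\cap V(U)|$. At most $\binom vj$ terms remain, and each is at most

$$(s+o(1))^{|U|}\,\mathbb E\prod_{e\in U}(1+\lambda\xi_e)\le(s+o(1))^{|U|}\,2^{r(U)+\operatorname{comp}(U)}.$$

Given $U$, $j$ and $|M|$, there are at most $\binom vj$ types of $(U,M)$. Also $\sum_j\binom vj^2(2\gamma)^j\le(1+\sqrt{2\gamma})^{4|U|}$. Lemma 11(b) now gives (10), provided that $s(1+\varepsilon)(1+\gamma)^3(1+\sqrt{2\gamma})^4<s_O$.

**Step 3: The terms with $S=\emptyset$.** These sum to $\sum_U\hat f(U)\Phi(U,\emptyset)$, and $U=\emptyset$ gives $\mathbb E_0f$. By (9), the terms with $|U|>u_0$ total at most $(1+\gamma)^{-u_0}\sqrt{2Y}$.

Each of the finitely many remaining types contributes $O(\sqrt Y)\,|\langle f,\phi\rangle|$, where $\phi$ is the normalized sum of $\chi_U$ over that type. We argue as in [22]. Conditioning on $\tau$ leaves unchanged the coefficients of the copies that avoid all queried vertices. So $\operatorname{Var}(\phi\mid\tau)\ge1-2u_0k/n$, and hence $\langle f,\phi\rangle^2\le2u_0k/n$. Let $n\to\infty$ and then $u_0\to\infty$.

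**Step 4: Rewriting the terms with $S\ne\emptyset$.** A clean $F$ is a rooted forest. Call $e\in S$ a *bottom* if its child end meets no other edge of $S$. Walking upward from the bottoms in a fixed order splits $S$ into edge-disjoint paths, one for each bottom. For such a path $e_1,\dots,e_\ell$, listed downward,

$$\mathbf 1\{\text{no }e_i\in U\}=\mathbf 1_{e_\ell\notin U}\,(1-\mathbf 1_{e_1\in U})\prod_{i=2}^\ell(1-\mathbf 1_{e_i\in U}\mathbf 1_{e_{i-1}\notin U}).$$

Expand over all the paths. Each term requires an edge set $J$ to lie in $U$, and an edge set $E$, which contains the bottoms, to avoid $U$. Let $B$ be the set of child ends of $E$, so that $E=E_\tau(B)$ is the set of parent edges of $B$. With $M=\partial S$, we have

$$\emptyset\ne B\subseteq V(J)\cup M,\qquad|J|\le|B|,\qquad|M|\le2|B|. \tag{11}$$

Given $\tau$ and $B$, a term is determined by its bottoms, its path lengths, and which top edges lie in $J$. So the part of the inner sum in (8) with $S\neq\emptyset$ equals

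$$\sum_{B,J,M}c_\tau(B,J,M)\,\mathbf 1\{J\subseteq U,\ E_\tau(B)\cap U=\emptyset\}\,\Phi(U,M),$$

where $\sum_{J,M}|c_\tau(B,J,M)|\le A_0^{|B|}$ and $A_0=4/(1-\lambda)$.

**Step 5: Each vertex of $B$ costs $k\bar p$.** Fix $(B,J,M)$ and put $h=f\,c_\tau(B,J,M)$. The function $h^E=h\,\mathbf 1\{E_\tau(B)=E\}$ vanishes unless $E\subseteq\Gamma$. Averaging it over the coordinates in $E$ shows that $\mathbb E_0[h\chi_U\mathbf 1\{E_\tau(B)\cap U=\emptyset\}]$ is the Fourier coefficient at $U$ of

$$\bar p^{|B|}\sum_Eh^E(\Gamma\cup E)=\bar p^{|B|}\sum_{\mathbf i\in[k]^B}h(\tau_{B,\mathbf i}).$$

Here $\tau_{B,\mathbf i}$ is the run in which each $v\in B$ is inserted into the answer to query number $i_v$. We set $h(\tau_{B,\mathbf i})=0$ if some $v\in B$ was seen before its insertion. The identity holds because $\mathbf i$ records the discovery times of $B$.

Each $\tau_{B,\mathbf i}$ is computed with $k$ queries to $\Gamma$, by a strategy that does not depend on $(J,M)$. So (9) applies for each $(B,\mathbf i)$, jointly over $(J,M)$. The terms with $S\ne\emptyset$ therefore total at most $\sum_B(A_0k\bar p)^{|B|}\sqrt{2Y_B}$. Here $Y_B$ is the sum of $\Phi(U,M)^2/W(U)$ over all $(J,M)$ satisfying (11) and all $U\supseteq J$.

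By (11), $\gamma^{4|B|}\le\gamma^{|B|+|J|+|M|}$. Summing over $J\subseteq U$ and $B\subseteq V(U)\cup M$ gives $\sum_B\gamma^{4|B|}Y_B\le Y$. By Cauchy–Schwarz, the square of the total is at most

$$2Y\big((1+A_0^2k^2\bar p^2\gamma^{-4})^n-1\big)=O(k^2\log^2n/n)\,Y.$$

With (10), this proves (7). ∎

### B.5 Proof of Theorem 1

A named learner can simulate an anonymous one, so Proposition 3 gives $\kappa_{\rm anon}\ge\kappa_{\rm named}=t$.

**Upper bounds and part (b).** If $t=1$, query every vertex, identify all of them by Proposition 4, and recover $\sigma$ from $G$. Otherwise fix $\mu\in(t,1)$ and simulate a named learner with $n^\mu$ queries. To query $x$, follow a shortest $H$-path to $x$ from an identified vertex. At each step, query the current live vertex and identify all its neighbors. This takes $O(\log^2n)$ identifications.

The total cost is $n^{(1+\mu)/2+o(1)}$ by Proposition 4. If $s>s_O$, it is $n^{\mu+o(1)}$ by Proposition 5. Let $\mu\downarrow t$.

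**Part (c).** By Theorem 7, a learner with $k=o(\sqrt n/\log n)$ could generate the oracle's answers itself and lose only $o(1)$ in success probability. It would then make no queries, so it fails by Lemma 2.

**Part (a).** Fix $\delta\in(0,\frac14)$. Choose $\theta\in(\frac12,\theta^*)$ with $\mu=1-I(1-\theta)>t-\delta$, and note that $0<\mu<1$. Put

$$m=\lceil\mathbb E|\mathcal S|/\log n\rceil=n^{\mu+o(1)},\qquad k=\lfloor n^{(1+\mu)/2-\delta}\rfloor .$$

These satisfy the hypotheses of Theorem 6. Assume $s\le s_0(\delta)\,b/a$.

Condition on $\sigma$ and fix a set $T$ of $m$ vertices. Let $\tilde{\mathbb P}$ be the law tilted by $\exp(-\vartheta\sum_{x\in T}Z_x)$, where $\vartheta=(1-\theta)\log(a/b)$. Since $m=o(n)$, the logarithm of the normalizing constant is $(y_\theta+y_{1-\theta}-\frac{a+b}2+o(1))\,m\log n$. On the event $T\subseteq\mathcal S$, every $x\in T$ has $Z_x=j_1-j_2$. Hence

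$$\mathbb P(T\subseteq\mathcal S,\ T\text{ is seen})\le n^{-(1-\mu)m+o(m)}\;\tilde{\mathbb P}(T\text{ is seen}). \tag{12}$$

Under $\tilde{\mathbb P}$ the pairs remain independent, with $p_e=O(\log n/n)$ and $s_e\le sa/b\le s_0$. This is the model of Theorem 6, with seed set $T$ and the remainders of the two communities as classes. A learner in that model can run ours by renaming the live vertices uniformly at random. So, except with probability $n^{-\delta^2m/20}$, fewer than $m/2$ vertices of $T$ are first seen in an answer.

Any other seen vertex of $T$ is reached by querying an unseen name. Given the graphs and the past, such a name is uniform among the unseen vertices. Except with probability $e^{-\Omega(n)}$, at least $n/2$ vertices stay unseen. So at least $m/2$ of these queries land in $T$ with probability at most $(4ek/n)^{m/2}+e^{-\Omega(n)}$.

Thus $\tilde{\mathbb P}(T\text{ is seen})\le n^{-\Omega(m)}$. Sum (12) over the $\binom nm=n^{(1-\mu)m+o(m)}$ sets $T$. The learner sees $m$ vertices of $\mathcal S$ with probability $n^{-\omega(1)}$, so it sees $o(\mathbb E|\mathcal S|)$ of them in expectation. By Lemma 2 it fails.

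Therefore $\kappa_{\rm anon}\ge(1+t)/2-2\delta$ for all $s\le s_0(\delta)\,b/a$. Together with the upper bound, this proves (a). ∎
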